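# The Size of Complete Symbolic Models for Safety in Mean of Contracting Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-free symbolic models approximate a contracting stochastic system with small noise along every input sequence, and they have been used to keep the mean state safe. They are not complete for this purpose, since feedback can produce mean trajectories that no fixed input sequence produces. This paper determines, up to a logarithm in the exponent, the worst-case cost of completeness for time-varying constraints on the mean.

Consider a system on $[-1,1]^n$ that contracts in the infinity norm, starts from a given state and is controlled by randomized feedback. Whatever the noise level, it has a non-probabilistic model with $\exp(O(\varepsilon^{-n/(n+1)}\ln(1/\varepsilon)))$ states that is sound and complete to precision $\varepsilon$. In the worst case, $\exp(\Omega(\varepsilon^{-n/(n+1)}))$ states are necessary. The constants depend on $n$ and on the contraction rate.

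The lower bound is attained by a ring of weakly coupled scalar subsystems with a common input, chosen according to $\varepsilon$. It holds under any additive noise bounded by a small multiple of $\varepsilon$, a regime in which the usual model has $O(\varepsilon^{-n})$ states. For atomless noise it also holds under deterministic feedback. In the same regime, one fixed switched affine drift with five modes requires $\exp(\Omega(\varepsilon^{-1/9}))$ states.

**Keywords:** Stochastic systems, Symbolic control, Complete abstraction, Safety in mean, Lower bounds

## 1 Introduction

Symbolic control replaces a continuous system by a finite graph, on which controllers can be synthesized for many different specifications [2]. Such a model is *sound* if a solution on the graph yields a controller for the system. It is *complete* if the absence of a solution on the graph rules out a controller. Incrementally stable deterministic systems have grid models with both properties, up to a prescribed precision [3]. For stochastic systems with small noise, a grid model of the noise-free dynamics remains close in the sense of moments [4].

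Saharsh, Belamfedel Alaoui, Swikir, Jagtap and Saoud [1] recently developed a compositional version of this approach. Their reason for seeking bisimulation, rather than simulation, is completeness. Their case study uses state feedback to keep the mean temperatures of a building within bounds. However, their relation compares the noisy and noise-free systems under a common input sequence. A feedback law may send different noise realizations along different trajectories, and only the average of those trajectories has to satisfy the specification. It is therefore natural to ask whether a better model of comparable size could be complete for safety in mean.

This question concerns the evolution of probability laws. For finite Markov chains and Markov decision processes, properties of that evolution have been studied through approximate verification [5] and computational complexity [6]. For continuous states, a standard approach is to track a histogram on a grid, as in counting problems [7] and mean-field control [8]. Covering all laws on $[-1,1]^n$ to Wasserstein precision $\varepsilon$ takes $\exp(\Omega(\varepsilon^{-n}))$ histograms. We show that the optimal size lies strictly between that of a grid and that of such a cover.

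Our contributions are the following.

- For every contracting system, we construct a sound and complete model with $\exp(O(\varepsilon^{-n/(n+1)}\ln(1/\varepsilon)))$ states (Theorem 1). The model stores a schedule for passing probability mass gradually from one policy to another.
- We prove that the exponent $n/(n+1)$ is optimal in every dimension, even with weak coupling and arbitrarily small additive noise (Theorem 2). The hard system depends on $\varepsilon$.
- We give a lower bound of $\exp(\Omega(\varepsilon^{-1/9}))$ for a fixed switched affine drift, again under small additive noise (Theorem 3). The building model of [1] is also switched affine.

Compared with [1, 4], our upper bound covers feedback policies and has no precision floor set by the noise, although it approximates only the mean. Our lower bounds show that their polynomial-size models cannot be upgraded to this form of completeness. Compared with the rate-distortion bounds of Delimpaltadakis and Gleizer [9], which concern autonomous deterministic systems, the obstruction here comes from feedback combined with averaging. The complete abstractions of Meng and Liu [10] are probabilistic and address probabilities of path properties, so our lower bounds do not apply to them.

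## 2 Preliminaries and Problem statement

**Notations:** We write $\|\cdot\|$ for the infinity norm, and $\|y\|_\infty=\sup_k\|y(k)\|$ for a signal $y$. Throughout, $X=[-1,1]^n$ and $\theta=n/(n+1)$. For an integer $q\ge1$, let $\mathcal P_q$ be a Borel partition of $X$ into $q^n$ cubes of side $2/q$. The centre of the cube containing $x$ is $[x]_q$, so $\|x-[x]_q\|\le1/q$.

Measures are finite, nonnegative and Borel. We put $\mathrm m(\alpha)=\int x\,d\alpha$, which belongs to $X$ when $\alpha(X)\le1$. For probability measures, the Wasserstein distance $W(\nu,\mu)$ is the minimum of $\mathbb E\|\mathbf x-\mathbf z\|$ over couplings $\mathbf x\sim\nu$, $\mathbf z\sim\mu$. It satisfies $\|\mathrm m(\nu)-\mathrm m(\mu)\|\le W(\nu,\mu)$.

### 2.1 Discrete-time stochastic control systems

A system $\Sigma$ is given by

$$\mathbf x(k+1)=f(\mathbf x(k),\mathbf u(k))+g(\mathbf x(k))\mathbf w(k),\qquad \mathbf x(0)=x_0\in X.\tag{1}$$

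The input set $U$ is Polish, the maps $f,g$ are Borel, and the noise $\mathbf w(k)$ is i.i.d. The right-hand side belongs to $X$ for all states, inputs and noise values, including the value zero. For an interconnected system, (1) describes the whole network.

**Assumption 1.** There is $L\in(0,1)$ such that, for all $x,x'\in X$ and $u\in U$,

$$\mathbb E\,\big\|f(x,u)-f(x',u)+(g(x)-g(x'))\mathbf w\big\|\le L\|x-x'\|.$$

This follows from the Lipschitz contraction condition of [1, Appendix A.2] for the first moment.

A *policy* chooses $\mathbf u(k)$ as a Borel function of $\mathbf x(0),\dots,\mathbf x(k)$ and of a random seed independent of the noise. A policy that does not use the seed is a *deterministic feedback*. The *mean trace* of a policy is the signal $k\mapsto\mathbb E\,\mathbf x(k)$.

### 2.2 The evolution of laws as a transition system

For a stochastic kernel $\pi$ from $X$ to $U$, let $P_\pi$ be the transition kernel of (1) when the input is drawn from $\pi(\cdot\mid x)$. For measures on $X$, write $\alpha\to\alpha'$ if $\alpha'=\alpha P_\pi$ for some $\pi$. The following standard facts are proved in Appendix A.1. The first goes back to Derman and Strauch [11].

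**Lemma 1.** *Let Assumption 1 hold.*

1. *A sequence $(\nu_k)$ consists of the state laws of some policy if and only if $\nu_0=\delta_{x_0}$ and $\nu_k\to\nu_{k+1}$ for all $k$.*
2. *If $\alpha\to\alpha'$ and $\beta\to\beta'$, then $\alpha+\beta\to\alpha'+\beta'$.*
3. *If $\nu,\mu$ are probability measures and $\mu\to\mu'$, there is $\nu'$ with $\nu\to\nu'$ and $W(\nu',\mu')\le L\,W(\nu,\mu)$.*

### 2.3 Sound and complete symbolic models

A *symbolic model* consists of a finite set $\hat X$, a set of initial states, a transition relation on $\hat X$ and an output map $H:\hat X\to\mathbb R^n$. A *run* is an infinite path from an initial state, and its *trace* is its sequence of outputs. The controller selects the run, so we omit input labels.

**Definition 1.** A symbolic model is *$\varepsilon$-sound* if each of its traces is within $\varepsilon$ of a mean trace of $\Sigma$ in the norm $\|\cdot\|_\infty$. It is *$\varepsilon$-complete* if each mean trace of $\Sigma$ is within $\varepsilon$ of one of its traces. The least number of states of a model with both properties is denoted by $N(\Sigma,\varepsilon)$.

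Consider a specification $\mathbb E\,\mathbf x(k)\in B_k$ for all $k$, where the $B_k$ are closed boxes. Definition 1 says exactly that solvability of any such specification passes between the model and the system, in both directions, after the boxes are enlarged by $\varepsilon$. It also holds for any model that is $\varepsilon$-approximately bisimilar to the transition system of Section 2.2 with output $\mathrm m$. Lower bounds on $N$ therefore apply to those models too.

We call the noise *$\varepsilon$-small* if $g$ is the identity matrix and $\|\mathbf w\|\le(1-L)\varepsilon/2$. Assumption 1 then says that $f(\cdot,u)$ is $L$-Lipschitz. Let $\xi$ be the *noise-free solution* driven by the same, possibly random, inputs as $\mathbf x$:

$$\xi(k+1)=f(\xi(k),\mathbf u(k)),\qquad \xi(0)=x_0.$$

Summing a geometric series gives

$$\|\mathbf x-\xi\|_\infty\le\varepsilon/2.\tag{2}$$

Put

$$M=\left\lceil\frac{2}{(1-L)\varepsilon}\right\rceil.\tag{3}$$

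The usual grid model $\hat x^+=[f(\hat x,u)]_M$, started at $[x_0]_M$, has $M^n$ states and follows $\xi$ within $\varepsilon/2$. Under $\varepsilon$-small noise it is thus $\varepsilon$-sound, and it is $\varepsilon$-complete for fixed input sequences. It need not be complete for feedback.

**Example 1.** Let $\mathbf x^+=\mathbf u+\mathbf w$, with $x_0=0$, $U=\{-\frac12,\frac12\}$ and $\mathbf w$ uniform on an arbitrarily short interval centred at $0$. Apply $\mathbf u(0)=\frac12$ and afterwards $\mathbf u(k)=\frac12\operatorname{sign}(\mathbf x(1)-\frac12)$. Then $\mathbb E\,\mathbf x(k)=0$ for $k\ge2$, while every noise-free solution has $|\xi(k)|=\frac12$ at those times.

### 2.4 Problem formulation

In Example 1 the mean obeys a closed recursion, and convexifying the input set repairs the model. We ask whether a cheap repair always exists.

**Problem.** For given $n$ and $L$, determine the growth as $\varepsilon\to0$ of the largest value of $N(\Sigma,\varepsilon)$ among systems satisfying Assumption 1.

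## 3 On the construction of complete symbolic models

When two runs of a finite model meet, the past of one can be continued by the future of the other. We must therefore be able to pass from one policy to another. We do this gradually, transferring at each step a small mass inside a single cube. The device resembles the splitting of Markov chains at an artificial atom [12].

Let $M$ be as in (3). Define integers

$$r_0=M,\qquad q_t=\lfloor r_t^{1/(n+1)}\rfloor,\qquad r_{t+1}=r_t-q_t,$$

and stop at the first index $\ell$ with $r_\ell=0$. For $t<\ell$ we have $1\le q_t\le r_t$ and $q_t\ge\frac12r_t^{1/(n+1)}$. By concavity,

$$r_t^\theta-r_{t+1}^\theta\ge\theta r_t^{\theta-1}q_t\ge\theta/2\ge1/4.$$

Hence

$$\ell\le\min\{M,\,4M^\theta\}.\tag{4}$$

**Definition 2.** A *handover* consists of measures $\alpha_t,\beta_t$ for $0\le t\le\ell$, together with measures $\gamma_t$ and cubes $c_t\in\mathcal P_{q_t}$ for $0\le t<\ell$, such that:

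- (i) $\alpha_t(X)=r_t/M$ and $\beta_t(X)=1-r_t/M$;
- (ii) $\gamma_t\le\alpha_t$ and $\gamma_t(X)=\gamma_t(c_t)=q_t/M$;
- (iii) $\alpha_t-\gamma_t\to\alpha_{t+1}$ and $\beta_t+\gamma_t\to\beta_{t+1}$.

Thus $\beta_0=\alpha_\ell=0$. The handover *starts* at the law $\alpha_0$ and *ends* at the law $\beta_\ell$. Its *signature* is

$$\big(c_t,\ [\mathrm m(\alpha_t)]_M,\ [\mathrm m(\beta_t)]_M\big)_{0\le t<\ell}.$$

**Lemma 2.** *Every path $\nu_0\to\dots\to\nu_\ell$ of probability measures has a handover with $\alpha_t+\beta_t=\nu_t$ for all $t$.*

*Proof.* Write $\nu_{t+1}=\nu_tP_{\pi_t}$, and begin with $\alpha_0=\nu_0$ and $\beta_0=0$. Suppose that $\alpha_t$ has mass $r_t/M$. Some cube $c_t\in\mathcal P_{q_t}$ satisfies

$$\alpha_t(c_t)\ge\frac{r_t}{Mq_t^n}\ge\frac{q_t}{M}.$$

Let $\gamma_t$ be the restriction of $\alpha_t$ to $c_t$, scaled down to mass $q_t/M$. Set $\alpha_{t+1}=(\alpha_t-\gamma_t)P_{\pi_t}$ and $\beta_{t+1}=(\beta_t+\gamma_t)P_{\pi_t}$. These measures have the required masses, and their sum is $\nu_{t+1}$. ∎

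**Theorem 1.** *If $\Sigma$ satisfies Assumption 1 and $0<\varepsilon\le1$, then, with $M$ as in (3),*

$$\ln N(\Sigma,\varepsilon)\le 8(n+1)\,M^{n/(n+1)}\ln M.$$

*Proof.* **The model.** The states are the pairs $(s,t)$, where $s=(c_i,a_i,b_i)_{i<\ell}$ is the signature of a handover and $0\le t<\ell$. The output is $H(s,t)=a_t+b_t$. The state $(s,0)$ is initial if some handover with signature $s$ starts at $\delta_{x_0}$. There are two kinds of transition:

- from $(s,t)$ to $(s,t+1)$, for $t<\ell-1$;
- from $(s,\ell-1)$ to $(s',0)$, if some handover with signature $s$ ends where some handover with signature $s'$ starts.

Since $q_t^n\le M$, there are at most $\ell M^{(2n+1)\ell}\le M^{(2n+2)\ell}$ states. Together with (4), this gives the stated size.

**Completeness.** Given the state laws $(\nu_k)$ of a policy, apply Lemma 2 to each path $\nu_{j\ell}\to\dots\to\nu_{(j+1)\ell}$. The signatures define a run whose output at time $k$ is within $2/M\le\varepsilon$ of $\mathrm m(\nu_k)$.

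**Soundness.** Take a run with successive signatures $s_0,s_1,\dots$. By the definition of the model, for each $j$ there are two handovers $\mathcal H_j,\mathcal H_j'$ with signature $s_j$ such that $\mathcal H_0$ starts at $\delta_{x_0}$ and $\mathcal H_j'$ ends where $\mathcal H_{j+1}$ starts.

Fix $j$, and mark the measures of $\mathcal H_j'$ by primes. For $k=j\ell+t$ with $0\le t<\ell$, define the probability measures

$$\mu_k=\alpha_t+\beta_t',\qquad \tilde\mu_k=(\alpha_t-\gamma_t)+(\beta_t'+\gamma_t').$$

Lemma 1(2) gives $\tilde\mu_k\to\alpha_{t+1}+\beta_{t+1}'=\mu_{k+1}$. The last equality also holds for $t=\ell-1$, because both sides then equal the law at which $\mathcal H_j'$ ends and $\mathcal H_{j+1}$ starts.

The measure $\tilde\mu_k$ is obtained from $\mu_k$ by replacing $\gamma_t$ with $\gamma_t'$. These two measures have the same mass and are carried by the same cube. Therefore

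$$W(\mu_k,\tilde\mu_k)\le\frac{q_t}{M}\cdot\frac2{q_t}=\frac2M.$$

Starting from $\nu_0=\mu_0=\delta_{x_0}$, use Lemma 1(3) to choose $\nu_k\to\nu_{k+1}$ with

$$W(\nu_{k+1},\mu_{k+1})\le L\,W(\nu_k,\tilde\mu_k)\le L\big(W(\nu_k,\mu_k)+2/M\big).$$

By Lemma 1(1), the $\nu_k$ are the state laws of a policy. They satisfy $W(\nu_k,\mu_k)\le 2L/((1-L)M)$. The output of the run at time $k$ is within $2/M$ of $\mathrm m(\mu_k)$, since the two handovers have the same signature. It is therefore within $2/((1-L)M)\le\varepsilon$ of $\mathrm m(\nu_k)$. ∎

**Remark 1.** For fixed $L$ and $\varepsilon$, the model has at most $C^n$ states, with $C$ independent of $n$. For fixed $n$ and small $\varepsilon$, it is much smaller than any $\varepsilon$-net of the space of laws, which has $\exp(\Omega(\varepsilon^{-n}))$ elements (Appendix A.2).

## 4 Lower bounds for interconnected systems

A contracting system forgets its past under fixed inputs, but a controller can keep rewriting a label into the state. We construct mean traces that force the controller to do so and that reveal which labels are in use. A finite model must then remember a set of labels.

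### 4.1 Splicing mean traces

The next lemma adapts the fooling-set method for nondeterministic automata [13].

Let $K\ge2$ be even, and identify $\mathbb Z_K$ with $\{0,\dots,K-1\}$. Fix a time $\tau$ and input sequences $u^j$, $j\in\mathbb Z_K$, with noise-free solutions $\xi^j$. For $A,B\subset\mathbb Z_K$ of size $K/2$, define

$$y_{A,B}(k)=\begin{cases}\frac2K\sum_{j\in A}\xi^j(k),&k\le\tau,\\[2pt] \frac2K\sum_{j\in B}\xi^j(k),&k>\tau.\end{cases}$$

Call $A$ and $B$ *separated* if $|A\cap B|\le3K/8$.

**Lemma 3.** *Let Assumption 1 hold with $\varepsilon$-small noise. Suppose that, for all separated $A,B$, no random input sequence has a noise-free solution $\xi$ with*

$$\|\mathbb E\,\xi-y_{A,B}\|_\infty\le4\varepsilon.\tag{5}$$

*Then $N(\Sigma,\varepsilon)\ge e^{K/16}$. If the noise law is atomless and all $u^j$ have the same first input, the bound also holds when Definition 1 is restricted to deterministic feedback.*

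*Proof.* By Appendix A.2, there is a family of at least $e^{K/16}$ pairwise separated sets. For a member $A$, consider the policy that draws $j$ uniformly from $A$ and applies $u^j$. By (2) and completeness, the model has a run whose trace is within $3\varepsilon/2$ of $y_{A,A}$.

Suppose that the runs for two distinct members $A,B$ are in the same state at time $\tau$. Following the first until $\tau$ and the second afterwards gives a run whose trace is within $3\varepsilon/2$ of $y_{A,B}$. By soundness and (2), the inputs generated by some policy then satisfy (5). This is a contradiction, so the states at time $\tau$ are all distinct.

For the last statement, the controller recovers $\mathbf w(0)$ from $\mathbf x(1)$. An atomless law admits a Borel partition into $K/2$ sets of equal probability. Hence $j$ can be drawn as a function of $\mathbf x(1)$, and the same proof applies. ∎

### 4.2 A ring of weakly coupled subsystems

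**Theorem 2.** *Let $n\ge1$, $0<L\le\frac13$ and $0<\varepsilon\le L^3/(2^{21}n)$. There are a finite input set, an initial state and a drift $f$, depending on $(n,L,\varepsilon)$, with the following properties. Each $f_i(\cdot,u)$ is a piecewise affine, $L$-Lipschitz function of $x_{i-1}$ alone, with indices modulo $n$. For every $\varepsilon$-small noise,*

$$\ln N(\Sigma,\varepsilon)\ge\frac1{32}\left(\frac{L^3}{2^{19}\,n\,\varepsilon}\right)^{n/(n+1)}.$$

*If the noise law is atomless, the bound also holds when only deterministic feedback is allowed.*

*Proof.* **The system.** Put $Z=(L^3/(2^{19}n\varepsilon))^\theta\ge2$. Let $K$ be the largest even integer not exceeding $Z$, so that $K\ge Z/2$. Define

$$Q=\lceil K^{1/n}\rceil\le2K^{1/n},\qquad \rho=\frac1{4Q},\qquad G=\{\tfrac12+i\rho:\ 0\le i<Q\}.$$

Choose distinct points $p_j\in G^n$ for $j\in\mathbb Z_K$, and then increase the first coordinate of $p_0$ by $L^2\rho/128$. The resulting points are at mutual distance at least $\rho/2$. Let

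$$\chi(s)=\tfrac L2s+\tfrac L4\operatorname{dist}(s,G).$$

The slopes of $\chi$ lie in $[L/4,3L/4]$. Moreover, $\chi(-\frac12)=0$ and $\chi([0,1])\subset[L/8,\frac14]$.

Take $U=\mathbb Z_K\cup\{*\}$ and $x_0=(-\frac12,\dots,-\frac12)$. Define

$$f_i(x,*)=\chi(x_{i-1}),\qquad p_j^*=f(p_j,*),$$

$$f_i(x,j)=p_{j,i}+L\min\big\{|x_{i-1}|,\ |x_{i-1}-p^*_{j+1,i-1}|,\ L\rho/8\big\}.\tag{6}$$

These maps are $L$-Lipschitz and bounded by $\frac34$ on $X$, so the noisy state remains in $X$. Also $f(x,j)\in[\frac12,\frac34]^n$. Every noise-free solution therefore lies in $[0,1]^n$ from time $1$ on.

**The reference inputs.** Let

$$u^j=(*,\ j,\ *,\ j-1,\ *,\ j-2,\ \dots),\qquad \tau=2K+1.$$

Along $u^j$ the minimum in (6) always vanishes. Hence

$$\xi^j(1)=0,\qquad \xi^j(2t+2)=p_{j-t},\qquad \xi^j(2t+3)=p^*_{j-t}.$$

Consider the linear functionals

$$R_t(y)=\sum_{i=1}^n\Big(y_i(2t+3)-\tfrac L2\,y_i(2t+2)\Big),$$

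which satisfy $|R_t(y)|\le2n\|y\|_\infty$. Let $\xi$ be the noise-free solution for an arbitrary input sequence $u$. If $u(2t+2)=*$, then

$$R_t(\xi)=\tfrac L4\sum_i\operatorname{dist}(\xi_i(2t+2),G).\tag{7}$$

Otherwise $R_t(\xi)\ge n(\frac12-\frac L2)\ge\frac13$. In particular, $R_t(\xi)\ge0$ always. With $\kappa=L^3\rho/512$, equation (7) gives

$$R_t(\xi^j)=\begin{cases}\kappa,&t\equiv j\pmod K,\\0,&\text{otherwise.}\end{cases}\tag{8}$$

**The cost of deviating.** Suppose that $u(0)=*$ and that $u$ agrees with no $u^j$ on $\{0,\dots,4K\}$. We claim that

$$R_t(\xi)\ge16\kappa\quad\text{for some }t<2K.\tag{9}$$

Take the least $t$ such that $u(0),\dots,u(2t+2)$ is a prefix of no $u^j$. There are three cases.

1. If $u(2t+2)\ne*$, then $R_t(\xi)\ge\frac13\ge16\kappa$.
2. If $u(2t+1)=u(2t+2)=*$, then $\xi(2t+2)\in[0,\frac14]^n$. By (7), $R_t(\xi)\ge L/16\ge16\kappa$.
3. Otherwise $u(2t+2)=*$ and $u(2t+1)=j\in\mathbb Z_K$. By the choice of $t$, we have $t\ge1$ and $\xi(2t+1)=p^*_{j'}$ for some $j'\ne j+1$. The lower bound on the slopes of $\chi$ gives $\|p^*_{j'}-p^*_{j+1}\|\ge L\rho/8$, and every coordinate of $p^*_{j'}$ is at least $L/8$. So the minimum in (6) equals $L\rho/8$ for some $i$. Then $\xi_i(2t+2)$ exceeds a point of $G$ by an amount in $[L^2\rho/8,\rho/2]$. By (7), $R_t(\xi)\ge L^3\rho/32=16\kappa$.

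This proves (9).

**Spliced traces are infeasible.** Suppose that a random input sequence $\mathbf u$ satisfies (5) for separated $A,B$. Put $\eta=8n\varepsilon/\kappa$. The choice of $K$ gives

$$K\eta=\frac{2^{14}n\varepsilon KQ}{L^3}\le\frac{2^{15}n\varepsilon K^{1+1/n}}{L^3}\le\frac1{16}.$$

The functional $R_t$ uses only times up to $\tau$ when $t<K$, and only later times when $t\ge K$. By (5) and (8), for $0\le j<K$,

$$\frac{\mathbb E R_j(\xi)}\kappa\le\frac2K\mathbf 1_A(j)+\eta,\qquad \frac{\mathbb E R_{K+j}(\xi)}\kappa\le\frac2K\mathbf 1_B(j)+\eta.\tag{10}$$

Let $E_j$ be the event that $\mathbf u$ agrees with $u^j$ on $\{0,\dots,4K\}$. On $E_j$ we have $R_j(\xi)=R_{K+j}(\xi)=\kappa$. Both variables are nonnegative, so each inequality in (10) bounds $\mathbb P(E_j)$. Taking the smaller bound and summing gives

$$\sum_j\mathbb P(E_j)\le\frac2K|A\cap B|+K\eta\le\frac34+K\eta.$$

Summing (10) shows that $\mathbb E\sum_{t<2K}R_t(\xi)\le(2+2K\eta)\kappa$. By (9) and Markov's inequality,

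$$\mathbb P\big(\mathbf u(0)=*\text{ and no }E_j\text{ occurs}\big)\le\frac{1+K\eta}8.$$

Finally, $y_{A,B}(1)=0$, while $\xi_1(1)$ is nonnegative and is at least $\frac12$ when $\mathbf u(0)\ne*$. Hence $\mathbb P(\mathbf u(0)\ne*)\le8\varepsilon\le K\eta/8$.

These events cover the sample space, so

$$1\le\frac78+\frac54K\eta\le\frac{61}{64},$$

a contradiction. Lemma 3 gives $\ln N\ge K/16\ge Z/32$. All $u^j$ begin with $*$, so its statement about deterministic feedback applies as well. ∎

**Remark 2.** For $n\ge2$, each subsystem forgets its own state in one step and has internal gain $\gamma^{int}(r)=Lr$. Decreasing $L$ changes only the constant and the range of $\varepsilon$ in Theorem 2. A stronger small-gain condition therefore does not improve the exponent. Composition does not improve it either: if the state set of a model is a product of $n$ local state sets, one of them has at least $N^{1/n}$ elements.

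### 4.3 The optimal exponent

**Corollary 1.** *Fix $n\ge1$ and $L\in(0,1)$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-n/(n+1)}\le\sup_\Sigma\ \ln N(\Sigma,\varepsilon)\le C\,\varepsilon^{-n/(n+1)}\ln(1/\varepsilon),$$

*where the supremum is over the systems on $X$ satisfying Assumption 1 with rate $L$.*

*Proof.* Apply Theorem 1 with rate $L$ and Theorem 2 with rate $\min\{L,\frac13\}$. ∎

**Remark 3.** The lower bounds concern one non-probabilistic model that serves all time-varying specifications on the mean. They do not assert that an individual synthesis problem is computationally hard, or that a model tailored to one fixed safe set must be large.

## 5 Case study: A Switched Affine System with Five Modes

The ring above is nonlinear, and its description grows as $\varepsilon$ decreases. We now show that neither feature is needed to rule out models of polynomial size.

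### 5.1 Model description

Let $n=8$, $\lambda=\frac14$, $x_0=0$ and $U=\{0,1\}^2\cup\{*\}$. The drift is given by the following table.

| Coordinate | Mode $(a,b)$ | Mode $*$ |
|---|---|---|
| $f_1$ | $\lambda(x_1+a)$ | $0$ |
| $f_2$ | $\lambda^2(x_2+2ax_1+a)$ | $0$ |
| $f_3$ | $\lambda^2(x_3-2\lambda ax_4+\lambda^2ax_5)$ | $\lambda^2x_2$ |
| $f_4$ | $\lambda^3(x_4-\lambda ax_5)$ | $\lambda^2x_1$ |
| $f_5$ | $\lambda^4x_5$ | $\lambda^2$ |
| $f_6$ | $\lambda\,\mathbf 1_{\{a=b\}}\,x_6$ | $\lambda$ |
| $f_7$ | $\lambda b$ | $0$ |
| $f_8$ | $0$ | $\lambda$ |

Every mode is affine, is $\frac14$-Lipschitz and maps $X$ into $[-\frac12,\frac12]^8$. The first five coordinates compare two words through the square of a difference of their encodings. This device is familiar from probabilistic automata [14].

### 5.2 Size of complete models

**Theorem 3.** *For this drift, every $0<\varepsilon\le2^{-19}$ and every additive noise with $\|\mathbf w\|\le3\varepsilon/8$,*

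$$\ln N(\Sigma,\varepsilon)\ge\varepsilon^{-1/9}/80.$$

*If the noise law is atomless, the bound also holds when only deterministic feedback is allowed.*

*Proof.* Introduce auxiliary variables $v,r,c$, initially zero, with updates

$$(v,r,c)^+=\begin{cases}\big(\lambda(v+a),\ \lambda(r-\lambda ac),\ \lambda^2c\big)&\text{in mode }(a,b),\\ (0,\ \lambda v,\ \lambda)&\text{in mode }*.\end{cases}$$

By induction, every noise-free solution satisfies $(\xi_1,\dots,\xi_5)=(v,v^2,r^2,rc,c^2)$. In particular $\xi_3\ge0$. Also $\xi_6\ge0$ and $\xi_7,\xi_8\in\{0,\lambda\}$.

Let $K=2^h$ be the largest power of two with $K^9\varepsilon\le2^{-10}$. Then $K\ge2$ and $K\ge\varepsilon^{-1/9}/5$. Divide time into rounds of $h+1$ steps, numbered from $0$. A round *uses the words* $a,b\in\{0,1\}^h$ if its inputs are $*,(a_1,b_1),\dots,(a_h,b_h)$. At the end of such a round,

$$v=\sum_{i=1}^h\lambda^{h+1-i}a_i,\qquad \xi_6=\frac{\mathbf 1_{\{a=b\}}}{4K^2}.\tag{11}$$

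Suppose that the next round uses $a',b'$. Its first step sets $r/c$ to the value of $v$ in (11), and its later steps replace $r/c$ by $4r/c-a_i'$. At its end,

$$c=\lambda^{2h+1},\qquad \frac rc=\sum_{i=1}^h4^{i-1}(a_i-a'_{h+1-i}).$$

The sum is an integer, and it vanishes only if all its terms do. Hence, at the end of that round,

$$\xi_3=0\ \text{ if $a'$ is the reversal of $a$},\qquad \xi_3\ge\frac1{16K^8}\ \text{ otherwise.}\tag{12}$$

Enumerate the words as $\omega_j$, $j\in\mathbb Z_K$. In round $t$, let $u^j$ use $a=\omega_j$ and $b=\omega_{t\bmod K}$, with both words reversed when $t$ is odd. Take $\tau=K(h+1)$, the end of round $K-1$.

Suppose that a random input sequence $\mathbf u$ satisfies (5) for separated $A,B$. We bound three kinds of event during the first $2K$ rounds.

1. All $u^j$ have the same *schedule*, meaning the positions of $*$ and the values of $b$. Coordinates $7$ and $8$ record the schedule and take values in $\{0,\lambda\}$. By (5), $\mathbf u$ departs from the schedule at any given step with probability at most $2\cdot4\varepsilon/\lambda=32\varepsilon$. The probability of some departure is at most $64K(h+1)\varepsilon\le64K^2\varepsilon$.
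2. By (12), the third coordinate of $y_{A,B}$ vanishes at the ends of rounds $1,\dots,2K-1$. By Markov's inequality, the probability that $\xi_3\ge1/(16K^8)$ at one of these times is at most $128K^9\varepsilon$.
3. Let $E_j$ be the event that $\mathbf u$ agrees with $u^j$ for all $2K$ rounds. Applying (5) and (11) at the ends of rounds $j$ and $K+j$ gives $\mathbb P(E_j)\le\frac2K\mathbf 1_{A\cap B}(j)+16K^2\varepsilon$.

If neither of the first two events occurs, then (12) shows that some $E_j$ occurs. Therefore

$$1\le\frac34+(64K^2+128K^9+16K^3)\varepsilon\le\frac34+129K^9\varepsilon<1,$$

a contradiction. Lemma 3, with $L=\frac14$, proves both statements. ∎

## 6 Conclusion

For contracting stochastic systems on $[-1,1]^n$, non-probabilistic models that are sound and complete for time-varying safety in mean have worst-case size $\exp(\varepsilon^{-n/(n+1)+o(1)})$. Noise-free abstractions such as those of [1] remain useful for fixed input sequences. However, no construction of polynomial size can be complete under feedback for all such systems, even with weak coupling and small noise. Three questions remain open: whether the logarithm in Corollary 1 is necessary, what the optimal exponent is for switched affine systems, and how the size behaves when nondegenerate noise is held fixed as $\varepsilon\to0$.

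## Appendix

### A.1 Proof of Lemma 1

(1) Under any policy, $\mathbf w(k)$ is independent of $(\mathbf x(k),\mathbf u(k))$. Hence $\nu_{k+1}=\nu_kP_{\pi_k}$, where $\pi_k$ is a regular conditional law of $\mathbf u(k)$ given $\mathbf x(k)$. Conversely, given such kernels, the policy that draws $\mathbf u(k)$ from $\pi_k(\cdot\mid\mathbf x(k))$ has state laws $\nu_k$.

(2) Let $\pi,\pi'$ realize the two transitions. Let $\varphi:X\to[0,1]$ be a density of $\alpha$ with respect to $\alpha+\beta$. The kernel $\varphi(x)\pi(\cdot\mid x)+(1-\varphi(x))\pi'(\cdot\mid x)$ takes $\alpha+\beta$ to $\alpha'+\beta'$.

(3) Write $\mu'=\mu P_\pi$, and take an optimal coupling $\mathbf x\sim\nu$, $\mathbf z\sim\mu$. Draw $\mathbf u$ from $\pi(\cdot\mid\mathbf z)$. Advance both states with this input and with the same independent noise sample. The successor of $\mathbf z$ has law $\mu'$. The law $\nu'$ of the successor of $\mathbf x$ satisfies $\nu\to\nu'$, by conditioning $\mathbf u$ on $\mathbf x$. Assumption 1 bounds the expected distance between the successors by $L\,W(\nu,\mu)$. ∎

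### A.2 Separated families

This is the Gilbert–Varshamov argument. Split $\mathbb Z_K$ into $m=K/2$ pairs. A binary word of length $m$ selects one element from each pair. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ words. A maximal family of words at pairwise distance greater than $m/4$ therefore has at least $e^{m/8}=e^{K/16}$ members. The corresponding sets have size $K/2$, and their pairwise intersections have fewer than $3K/8$ elements.

For Remark 1, take $q$ even and identify $\mathbb Z_K$, $K=q^n$, with the centres of the cubes of $\mathcal P_q$. Any coupling of the uniform laws on two separated sets moves mass at least $\frac14$ through a distance at least $2/q$. These laws are thus at Wasserstein distance at least $1/(2q)$. Whenever $q<1/(4\varepsilon)$, every $\varepsilon$-net of the space of laws has at least $\exp(q^n/16)$ elements.
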